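\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\bar\lambda}

\title{A Short Proof of the Constraint Guarantees\\ for Primal-Dual Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huan, Lu and Aeron proved that a flow-matching model obtained from the Lagrangian dual of a chance-constrained likelihood problem is close in total variation to the constrained optimum. Their proof passes through a bound on the distance between two optimal multipliers. We give a shorter proof that never estimates this distance. The optimum meets the constraint with equality, so its Lagrangian value is the same at every multiplier, and it can be compared with the model at the model's own multiplier. Taylor's formula in one variable then finishes the argument. The resulting bound is never larger than the original one and needs two fewer assumptions. We also reprove their guarantees for the primal-dual algorithm with a smaller error, treating exact and Monte Carlo updates together.
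\end{abstract}

\section{Introduction}

A generated molecule or trajectory is often useful only if it passes a validity test. Huan, Lu and Aeron~\cite{HLA} model this requirement as likelihood maximization subject to a lower bound on the probability of passing. They solve the problem by dual ascent over flow-matching (FM) models, a method they call Primal-Dual Flow Matching (PDFM). Because the model class is not convex, a Lagrangian minimizer can be infeasible even at an optimal multiplier. Their main theorem~\cite[Theorem~3.5]{HLA} shows that it is nevertheless close in total variation (TV) to the true optimum when the velocity error is small.

\paragraph{Related work:} Earlier arguments of this kind take one of two routes. (a) One bounds the distance between multipliers by strong concavity of the dual function and transfers that bound to the primal solutions~\cite{ECR,HLA}. (b) One bounds the primal error directly by the dual suboptimality, as is standard for strongly convex objectives~\cite{LJ,AWLF,BNR}. We show that route (b) applies here after restricting the Lagrangian to a segment of distributions. Appendix~\ref{app:related} records what is taken from each source.

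\medskip\noindent The \textbf{contributions} of this note are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main} contains the main theorem of~\cite{HLA} and improves its constant. Given the standard estimate for FM models that both proofs start from, it needs one elementary lemma and two chains of inequalities. It uses no KKT conditions, no strong concavity of the dual and no bound on the multipliers.
\item When the model is accurate on an interval of multipliers, a sign argument gives a bound with an absolute constant (Proposition~\ref{prop:sign}).
\item The same sign argument proves both convergence theorems for PDFM~\cite[Theorems~4.5 and~G.3]{HLA} at once (Theorem~\ref{thm:alg}).
\end{enumerate}
No result of~\cite{HLA} is assumed.

\section{Constrained Generation Setup}\label{sec:setup}

Let $Q$ be a distribution on $\mathbb R^d$ with density $q$, let $\C$ be a measurable set, and put $a=Q(\C)$. All distributions have densities, written in lower case. The problem, its Lagrangian and its dual function are
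\begin{gather}
\operatorname*{minimize}_{P}\ \E_Q[-\log p]\quad\text{s.t.}\quad P(\C)\ge b,\tag{OPT}\label{eq:opt}\\
L(p,\lambda)=\E_Q[-\log p]+\lambda\bigl(b-P(\C)\bigr),\qquad g(\lambda)=\inf_p L(p,\lambda)\quad(\lambda\ge0).\notag
\end{gather}
We work throughout in the regime analyzed in~\cite{HLA}.

\begin{assumption}\label{ass:regime}
$0<a<b<1$, and $\E_Q[\log q]$ is finite.
\end{assumption}

For $s\in(0,1)$, let $Q_s=s\,Q(\cdot\mid\C)+(1-s)\,Q(\cdot\mid\C^c)$ and $\ell(s)=-a\log s-(1-a)\log(1-s)$. With $c=\E_Q[-\log q]-\ell(a)$, the definitions give
\begin{equation}\label{eq:segment}
\TV{Q_s-Q_{s'}}=|s-s'|,\qquad L(q_s,\lambda)=c+\ell(s)+\lambda(b-s).
\end{equation}
H\"older's inequality gives
\begin{equation}\label{eq:holder}
\ell''(s)=\Bigl(\frac{a}{s^2}+\frac{1-a}{(1-s)^2}\Bigr)\bigl(s+(1-s)\bigr)^2\ \ge\ \bigl(a^{1/3}+(1-a)^{1/3}\bigr)^3=:M.
\end{equation}
The derivative $\ell'(s)=\frac{1-a}{1-s}-\frac as$ increases from $0$ to $\infty$ on $[a,1)$. Let $r:[0,\infty)\to[a,1)$ be its inverse, and set
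\begin{equation}\label{eq:mu}
\mu(\lambda)=\frac{1-a}{1-r(\lambda)},\qquad\text{so that}\qquad \mu(\lambda)-\lambda=\frac{a}{r(\lambda)}>0.
\end{equation}

\begin{lemma}\label{lem:gap}
Let $\lambda\ge0$, $r=r(\lambda)$ and $\mu=\mu(\lambda)$. For every probability density $p$,
\[
(\mu-\lambda)\,\KL(Q_r\|P)\ \le\ L(p,\lambda)-L(q_r,\lambda)\ \le\ \mu\,\KL(Q_r\|P).
\]
\end{lemma}

The proof is in Appendix~\ref{app:gap}. By the lower bound, $P^{(\lambda)}:=Q_{r(\lambda)}$ is the unique minimizer of $L(\cdot,\lambda)$. Differentiating~\eqref{eq:segment} along $s=r(\lambda)$ gives $g'=b-r$. Hence $g$ is maximized exactly at $\lambda^*=\ell'(b)$, and $P^{(\lambda^*)}=Q_b$. This distribution solves~\eqref{eq:opt}, since it minimizes $L(\cdot,\lambda^*)$ and has $Q_b(\C)=b$.

\section{Constraint Guarantees for the FM-Parameterized Dual}\label{sec:main}

Let $U_\Theta$ be a class of velocity fields, and let $P_u$ be the image of a fixed initial distribution $P_0$ under the time-one flow of $u$. The parameterized dual function is
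\[
\bar g(\lambda)=\inf_{u\in U_\Theta}L(p_u,\lambda)\ \ge\ g(\lambda).
\]
Write $u_\theta^{(\lambda)}$ for a minimizer and $\bar P^{(\lambda)}$ for the distribution it generates. Let $\bl$ be any maximizer of $\bar g$ on $[0,\infty)$. Fix $\delta\ge0$. Each result below specifies the multipliers at which it needs the next condition.

\begin{assumption}[Accuracy at $\lambda$]\label{ass:acc}
The minimizer $u_\theta^{(\lambda)}$ exists, and $\KL(P^{(\lambda)}\|\bar P^{(\lambda)})\le\delta$.
\end{assumption}

In~\cite[Assumption~3.2]{HLA} accuracy is expressed through velocities. That assumption imposes the hypotheses of the following lemma, where $u$ is the interpolation field carrying $P_0$ to $P^{(\lambda)}$ and $v=u_\theta^{(\lambda)}$. It therefore implies Assumption~\ref{ass:acc} with $\delta=A_1\nu+A_2\nu^2$.

\begin{lemma}[{Su, Hu, Pi and Liu~\cite[Theorem~3.1]{Su}}]\label{lem:su}
Let $C^2$ velocity fields $u,v$ generate density paths $p_t,\tilde p_t$, $t\in[0,1]$, from $P_0$, with $\int_0^1\E_{p_t}|u_t-v_t|^2\,dt\le\nu^2$. Suppose that, uniformly in space and for $F\in\{u,v\}$,
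\begin{gather*}
|\nabla\log p_t|\le B(t),\qquad \|\nabla^2\log p_t\|\le U(t),\qquad |\nabla\cdot(u_t-v_t)|\le K(t),\\
|F_t|\le V(t),\qquad \|\nabla F_t\|\le J(t),\qquad |\nabla(\nabla\cdot F_t)|\le H(t).
\end{gather*}
Put $\Gamma=\exp\int_0^1(J+K+BV)$, and let $A_1\ge\Gamma\int_0^1(2JB+2H)$ and $A_2\ge\Gamma(\int_0^1U^2)^{1/2}$ be finite. Then $\KL(p_1\|\tilde p_1)\le A_1\nu+A_2\nu^2$.
\end{lemma}

This lemma defines the constants $A_1,A_2$ of~\cite{HLA}, where it is quoted without proof. For completeness we prove it in Appendix~\ref{app:su}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:regime} holds and Assumption~\ref{ass:acc} holds at $\bl$. Then
\[
\TV{\bar P^{(\bl)}-P^{(\lambda^*)}}\le\mathcal E,\qquad \bar P^{(\bl)}(\C)\ge b-\mathcal E,\qquad
\mathcal E:=\sqrt{\frac\delta2}+\sqrt{\frac{2\mu(\bl)\delta}{M}}.
\]
\end{theorem}

The reason is that, at the multiplier $\bl$, the optimum $Q_b$ has a Lagrangian value no larger than the model's. The model nearly minimizes $L(\cdot,\bl)$, so $Q_b$ does too. By~\eqref{eq:holder}, this forces $b$ to be near $r(\bl)$. Appendix~\ref{app:main} gives the proof.

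\paragraph{Recovering the original statement:} Theorem~3.5 of~\cite{HLA} assumes in addition that $\lambda^*,\bl\le\lambda_{\max}$ and that the densities are positive wherever $q$ is. With $\delta=A_1\nu+A_2\nu^2$, it asserts the same two inequalities with $\mathcal E$ replaced by
\[
\mathcal E_{\mathrm{para}}=\sqrt{\frac\delta2}+\frac1M\sqrt{\frac{2\mu(\bl)\delta}{k}},\qquad k:=\min_{[0,\lambda_{\max}]}(-g'').
\]
The function $\mu$ there is the one in~\eqref{eq:mu}; see Appendix~\ref{app:notation}. Since $-g''=r'=1/\ell''(r)$,
\begin{equation}\label{eq:slope}
0<k\le r'\le 1/M\qquad\text{on }[0,\lambda_{\max}].
\end{equation}
The second term of $\mathcal E_{\mathrm{para}}$ is thus $(kM)^{-1/2}\ge1$ times that of $\mathcal E$. So $\mathcal E\le\mathcal E_{\mathrm{para}}$, and the original theorem follows in full. The factor saved is at least $\sqrt{\ell''(b)/M}$, which tends to infinity as $b\to1$. It exceeds $26$ for the values $a=0.96$, $b=0.995$ of the planar experiment in~\cite{HLA}.

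\medskip
Accuracy at more multipliers allows a different argument, which uses only the sign of the constraint slack.

\begin{proposition}\label{prop:sign}
Suppose Assumption~\ref{ass:regime} holds and Assumption~\ref{ass:acc} holds on the closed interval with endpoints $\bl$ and $\lambda^*$. Then Theorem~\ref{thm:main} holds with $\sqrt{2\delta}$ in place of $\mathcal E$.
\end{proposition}

Here $\sqrt{2\delta}\le\mathcal E$, because $\mu\ge1$ and $M\le\ell''(1/2)=4$. The proof is also in Appendix~\ref{app:main}.

\begin{remark}
There is a reason to state the results under Assumption~\ref{ass:acc}. The score bound in Lemma~\ref{lem:su} makes $p^{(\lambda)}$ positive and continuous on $\mathbb R^d$. For $\lambda\ne\lambda'$, the ratio $p^{(\lambda)}/p^{(\lambda')}$ equals one constant a.e.\ on $\C$ and another a.e.\ on $\C^c$, so it cannot be continuous. Read literally, the score bound therefore holds for at most one multiplier. Assumption~\ref{ass:acc} has no such obstruction, and Theorem~\ref{thm:main} needs only one multiplier in any case.
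\end{remark}

\section{Constraint Guarantees for the PDFM Iterates}\label{sec:alg}

At step $i$, PDFM trains a model $\widehat P_i$ at the multiplier $\lambda_i$ and then sets $\lambda_{i+1}=[\lambda_i+\alpha_iG_i]_+$. The step sizes $\alpha_i\ge0$ are deterministic, and $G_i$ is either $b-\widehat P_i(\C)$ or a Monte Carlo estimate of it. The following conditions are part of the hypotheses of both convergence theorems in~\cite{HLA}.

\begin{assumption}\label{ass:alg}
The multiplier $\lambda^*$ and all $\lambda_i$ lie in $[0,\lambda_{\max}]$, Assumption~\ref{ass:acc} holds at every $\lambda_i$, and
\[
L(\widehat p_i,\lambda_i)\le\bar g(\lambda_i)+\varepsilon,\qquad |G_i|\le1,\qquad \E[G_i\mid\lambda_i,\widehat P_i]=b-\widehat P_i(\C).
\]
\end{assumption}

\begin{theorem}\label{thm:alg}
Suppose Assumptions~\ref{ass:regime} and~\ref{ass:alg} hold, $\alpha_i\to0$ and $\sum_i\alpha_i=\infty$. Let
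\[
e_{\max}=\max_{0\le\lambda\le\lambda_{\max}}\sqrt{\frac{\varepsilon+\mu(\lambda)\delta}{2(\mu(\lambda)-\lambda)}}.
\]
Then
\[
\limsup_{i\to\infty}\E\,\TV{\widehat P_i-P^{(\lambda^*)}}\le2e_{\max},\qquad
\liminf_{i\to\infty}\E\,\widehat P_i(\C)\ge b-2e_{\max}.
\]
\end{theorem}

With exact updates the theorem applies to each run separately, so the expectations can be dropped. Theorems~4.5 and~G.3 of~\cite{HLA} have the error $e_{\max}+2e_{\max}/(kM)$, which is at least $3e_{\max}$ by~\eqref{eq:slope}. They also require $\sum_i\alpha_i^2<\infty$. Both therefore follow from Theorem~\ref{thm:alg}, which is proved in Appendix~\ref{app:alg}.

\section{Conclusion}

The main guarantee for PDFM follows from comparing the model and the true optimum at a single multiplier. The condition number $1/(kM)$ of the dual function, which enters the original bounds, drops out of all of them. As in~\cite{HLA}, the accuracy of the Lagrangian minimizer is a hypothesis, and we do not address when a given architecture satisfies it.

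\begin{thebibliography}{9}
\bibitem{HLA} Z.~Huan, P.~Y.~Lu and S.~Aeron. Primal-dual flow matching for sample-wise constrained generation. arXiv:2610.12699, 2026.
\bibitem{ECR} J.~Elenter, L.~F.~O.~Chamon and A.~Ribeiro. Near-optimal solutions of constrained learning problems. \emph{ICLR}, 2024. arXiv:2403.11844.
\bibitem{LJ} J.~Lu and M.~Johansson. Convergence analysis of approximate primal solutions in dual first-order methods. arXiv:1502.06368, 2015.
\bibitem{AWLF} H.~Abeynanda, C.~Weeraddana, G.~H.~J.~Lanel and C.~Fischione. On the primal feasibility in dual decomposition methods under additive and bounded errors. arXiv:2111.02525, 2021.
\bibitem{BNR} I.~Boero, J.~Nixon and A.~Ribeiro. Learning samples importance: parameterizing dual variables in everywhere learning. arXiv:2609.36310, 2026.
\bibitem{Su} M.~Su, J.~Y.-C.~Hu, S.~Pi and H.~Liu. On flow matching KL divergence. arXiv:2511.05480, 2025.
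\bibitem{KDR} S.~Khalafi, D.~Ding and A.~Ribeiro. Constrained diffusion models via dual training. \emph{NeurIPS}, 2024. arXiv:2408.15094.
\bibitem{NB} A.~Nedi\'c and D.~P.~Bertsekas. The effect of deterministic noise in subgradient methods. \emph{Mathematical Programming} 125:75--99, 2010.
\bibitem{ABV} M.~S.~Albergo, N.~M.~Boffi and E.~Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797, 2023.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Arguments through the multipliers.} Elenter, Chamon and Ribeiro~\cite{ECR} bound the infeasibility of parameterized Lagrangian minimizers in terms of the condition number of the unparameterized dual. Khalafi, Ding and Ribeiro~\cite{KDR} prove related TV guarantees for diffusion models under divergence constraints. The proof in~\cite{HLA} has the same shape as that in~\cite{ECR}. It finds the optimum from the KKT conditions (Lemma~2.2 there), shows that $\lambda\mapsto P^{(\lambda)}$ is Lipschitz (Lemma~D.2), proves that $g$ is strongly concave (Lemma~D.3), and bounds $|\bl-\lambda^*|$ (Lemma~D.5). Our proof of Theorem~\ref{thm:main} omits these four steps.

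Several ingredients are retained from~\cite{HLA}: the reweighted form of $P^{(\lambda)}$, the constant $M$, the inequality $g(\lambda^*)\le\bar g(\bl)$, and the triangle inequality through $P^{(\bl)}$. The identity behind Lemma~\ref{lem:gap} appears in their Lemmas~D.4 and~F.1. Here it also serves to identify the minimizers.

\paragraph{Arguments through the dual value.} Evaluating the Lagrangian at the primal optimum and at a suboptimal multiplier is a known device for strongly convex programs; see~\cite[Lemma~8]{AWLF}, and~\cite{LJ} for related error bounds. Boero, Nixon and Ribeiro~\cite[Theorem~1]{BNR} derive near-feasibility of parameterized models from dual suboptimality for strongly convex, Lipschitz losses. The logarithmic loss has neither property on $(0,\infty)$. We apply the device on the segment $\{Q_s\}$, where~\eqref{eq:holder} supplies the curvature.

Proposition~\ref{prop:sign} rests on the usual supergradient inequality. Convergence of inexact subgradient methods to a neighborhood of the solution set is classical~\cite{NB}, and Appendix~\ref{app:alg} uses the standard squared-distance recursion.

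\section{Notations}\label{app:notation}

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cccccccc}
Here & $a$ & $r(\lambda)$ & $\bl$ & $\bar P^{(\lambda)}$ & $\delta$ & $\lambda_i$ & $\widehat P_i$ & $\alpha_i$\\\hline
In~\cite{HLA} & $Q(\C)$ & $P^{(\lambda)}(\C)$ & $\bar\lambda^*$ & $P^{(\lambda)}_{u_\theta}$ & $A_1\nu+A_2\nu^2$ & $\lambda(i)$ & $P^{(\lambda(i))}_{u'_\theta}$ & $w\eta_i$
\end{tabular}
\end{center}
Eliminating $r$ from~\eqref{eq:mu} gives $\mu^2-(\lambda+1)\mu+\lambda(1-a)=0$. The other root is $1-a/r<1\le\mu$. Hence $\mu(\lambda)=\frac12\bigl(\lambda+1+\sqrt{(\lambda+1)^2-4\lambda(1-a)}\bigr)$, which is the formula used in~\cite{HLA}.

We write $\TV{P-P'}=\sup_A|P(A)-P'(A)|$. Pinsker's inequality then reads $2\TV{P-P'}^2\le\KL(P\|P')$.

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Put $W=\mu-\lambda\one_\C$, so that $q=Wq_r$ by~\eqref{eq:mu}. Let $\varphi=q_r\log(q_r/p)+p-q_r$, with the first term read as $0$ where $q_r=0$ and as $+\infty$ where $p=0<q_r$. Then $\varphi\ge0$, $\int\varphi=\KL(Q_r\|P)$, and
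\[
\int W\varphi=\int q\log\frac{q_r}{p}-\lambda\bigl(P(\C)-r\bigr)=L(p,\lambda)-L(q_r,\lambda).
\]
Since $\mu-\lambda\le W\le\mu$, the lemma follows.
\end{proof}

\section{Proofs for the FM-Parameterized Dual}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\bar P=\bar P^{(\bl)}$, $r=r(\bl)$ and $\mu=\mu(\bl)$. Because $Q_b(\C)=b$, the value $L(q_b,\lambda)$ does not depend on $\lambda$. Hence
\[
L(q_b,\bl)=L(q_b,\lambda^*)=g(\lambda^*)\le\bar g(\lambda^*)\le\bar g(\bl)=L(\bar p,\bl).
\]
By~\eqref{eq:segment} and~\eqref{eq:holder}, the function $s\mapsto L(q_s,\bl)$ is stationary at $r$ and has second derivative at least $M$. Taylor's formula, the last display and Lemma~\ref{lem:gap} give, in that order,
\begin{equation}\label{eq:chain}
\frac M2(b-r)^2\ \le\ L(q_b,\bl)-L(q_r,\bl)\ \le\ L(\bar p,\bl)-L(q_r,\bl)\ \le\ \mu\delta.
\end{equation}
By Pinsker's inequality,
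\[
\TV{\bar P-Q_b}\le\TV{\bar P-Q_r}+|r-b|\le\sqrt{\delta/2}+\sqrt{2\mu\delta/M}=\mathcal E.
\]
Evaluating both measures on $\C$ gives $\bar P(\C)\ge b-\mathcal E$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sign}}

\begin{proof}
Put $\tau=\sqrt{\delta/2}$. By the last step of the preceding proof, it suffices to show $|r(\bl)-b|\le\tau$. This is clear if $\bl=\lambda^*$. Otherwise take $\lambda$ strictly between $\bl$ and $\lambda^*$. Pinsker's inequality gives $|\bar P^{(\lambda)}(\C)-r(\lambda)|\le\tau$, and
\[
0\le\bar g(\bl)-\bar g(\lambda)\le L(\bar p^{(\lambda)},\bl)-L(\bar p^{(\lambda)},\lambda)=(\bl-\lambda)\bigl(b-\bar P^{(\lambda)}(\C)\bigr).
\]
If $\bl<\lambda<\lambda^*$, then $\bar P^{(\lambda)}(\C)\ge b$, so $b-\tau\le r(\lambda)\le b$. If $\lambda^*<\lambda<\bl$, then $\bar P^{(\lambda)}(\C)\le b$, so $b\le r(\lambda)\le b+\tau$. Let $\lambda\to\bl$ and use the continuity of $r$.
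\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
Write $e=e_{\max}$, $r_i=r(\lambda_i)$ and $\mu_i=\mu(\lambda_i)$. Pinsker's inequality and the two halves of Lemma~\ref{lem:gap} give
\[
2(\mu_i-\lambda_i)\TV{\widehat P_i-Q_{r_i}}^2\le L(\widehat p_i,\lambda_i)-g(\lambda_i)\le\varepsilon+\bar g(\lambda_i)-g(\lambda_i)\le\varepsilon+\mu_i\delta.
\]
Thus $|\widehat P_i(\C)-r_i|\le\TV{\widehat P_i-Q_{r_i}}\le e$.

The set $I=\{\lambda\in[0,\lambda_{\max}]:|r(\lambda)-b|\le e\}$ is a closed interval containing $\lambda^*$. Let $\pi_i$ be its nearest point to $\lambda_i$, and put $d_i=\lambda_i-\pi_i$. If $d_i>0$, then $\pi_i=\max I<\lambda_{\max}$, so $r(\pi_i)=b+e$. By~\eqref{eq:slope},
\[
\widehat P_i(\C)-b\ge r_i-e-b=r(\lambda_i)-r(\pi_i)\ge kd_i.
\]
If $d_i<0$, then likewise $r(\pi_i)=b-e$ and $\widehat P_i(\C)-b\le kd_i$. In all cases $d_i\bigl(b-\widehat P_i(\C)\bigr)\le-kd_i^2$.

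Since $\pi_i\in I$ and $\pi_i\ge0$, we have $|d_{i+1}|\le|\lambda_{i+1}-\pi_i|\le|d_i+\alpha_iG_i|$. Squaring and taking expectations shows that $x_i=\E\,d_i^2$ satisfies
\[
x_{i+1}\le(1-2k\alpha_i)x_i+\alpha_i^2.
\]
Fix $\gamma>0$. For large $i$ we have $\alpha_i\le2k\gamma$ and $2k\alpha_i\le1$, so $[x_{i+1}-\gamma]_+\le(1-2k\alpha_i)[x_i-\gamma]_+$. As $\sum_i\alpha_i=\infty$ and $\gamma$ is arbitrary, $x_i\to0$. Finally,~\eqref{eq:slope} gives
\[
b-\widehat P_i(\C)\le\TV{\widehat P_i-Q_b}\le e+|r_i-b|\le2e+|d_i|/M,
\]
and $\E|d_i|\le\sqrt{x_i}\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:su}}\label{app:su}

The statement and the strategy are those of~\cite{Su}. One bounds the difference of the scores and inserts the bound into the entropy identity of~\cite{ABV}.

\begin{proof}
Put $z=v-u$, $h_t=\log(p_t/\tilde p_t)$ and $f_t=\nabla\cdot z_t+z_t\cdot\nabla\log p_t$. The two continuity equations and the hypotheses give
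\[
(\partial_t+v\cdot\nabla)h=f,\qquad h_0=0,\qquad |f|\le K+2BV,\qquad |\nabla f|\le2H+2JB+U|z|.
\]
Let $Y_t\sim\tilde p_t$ follow the flow of $v$, so that $h_t(Y_t)=\int_0^tf_s(Y_s)\,ds$. For $s\le t$, the map $Y_t\mapsto Y_s$ is $\exp(\int_0^1J)$-Lipschitz by Gr\"onwall's inequality, and $h_t(Y_t)\le h_s(Y_s)+\int_0^1(K+2BV)$. Hence
\[
e^{h_t(Y_t)/2}|\nabla h_t(Y_t)|\le\Gamma\int_0^te^{h_s(Y_s)/2}|\nabla f_s(Y_s)|\,ds.
\]
Take $L^2$ norms and use $e^{h_s}\tilde p_s=p_s$. The Minkowski and Cauchy--Schwarz inequalities yield
\[
\|\nabla h_t\|_{L^2(p_t)}\le\Gamma\int_0^1\|\nabla f_s\|_{L^2(p_s)}\,ds\le A_1+A_2\nu.
\]
Along the flow of $u$, the time derivative of $h$ is $f-z\cdot\nabla h$. Moreover $\E_{p_t}f_t=\int\nabla\cdot(p_tz_t)=0$, because $p_tz_t$ and its divergence are integrable. Therefore
\[
\KL(p_1\|\tilde p_1)=\E_{p_1}h_1=-\int_0^1\E_{p_t}[z_t\cdot\nabla h_t]\,dt\le\nu(A_1+A_2\nu).\qedhere
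\]
\end{proof}

\end{document}
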